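# Distributed Hybrid Feedback for Global Pose Synchronization of Thrust-Propelled Rigid Bodies under Gravity on Rooted Digraphs, without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global pose synchronization on $SE(3)$ from relative poses and body velocities is known for fully actuated rigid bodies on undirected trees. We extend it to quadrotor-type bodies under gravity and to directed graphs, with inputs in any prescribed neighborhood of their hover values. Each body knows its own mass, its inertia and the magnitude of gravity. It measures its own velocity, occasionally samples the relative pose of one neighbor, and sends no messages. On every fixed rooted digraph, sampling with distinct periods chosen from a bound on the network size gives global asymptotic stability, with exponential estimates on bounded sets. On every prescribed, uniformly jointly rooted switching digraph, random sampling gives the same conclusion with probability one, without labels or knowledge of the network. The results also hold for fully actuated bodies without gravity. In both cases, exponential stability is impossible with fewer inputs.

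## 1. Introduction

Pose synchronization asks multiple rigid body systems (MRBSs) to reach a common position and attitude from relative information. The topology of $SO(3)$ limits what continuous feedback can achieve. On switching digraphs, Thunberg et al. (2016) restrict the initial attitudes, and Sarlette et al. (2009) obtain almost global attitude synchronization by exchanging auxiliary variables. On undirected trees, hybrid feedback gives global asymptotic stability (GAS), as shown by Boughellaba et al. (2025) on $SO(3)$ and by Lin et al. (2026a, Theorem 7) on $SE(3)$. Lin et al. (2026b) add a velocity-free scheme based on absolute poses. Both papers on $SE(3)$ assume full actuation and leave open the case of underactuated bodies, such as quadrotors, on general directed graphs.

For thrust-propelled bodies, Abdessameud and Tayebi (2011) control position formations using inertial measurements and communication. Martins et al. (2026) treat global position and heading tracking for one vehicle. Roza et al. (2017) use only on-board measurements, fewer than ours, on a fixed rooted digraph. They drive the positions into a small neighborhood of one another, without synchronizing attitudes or stopping the vehicles.

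In this work, we solve the open problem for quadrotor-type bodies under gravity. Our main result strengthens the theorem of Lin et al. (2026a) as follows.

- Besides their model, it covers bodies with three torques and one positive thrust that do not measure the vertical direction. The control authority may be arbitrarily small.
- The tree is replaced by any fixed rooted digraph. With probability one, it may also be replaced by any prescribed, uniformly jointly rooted switching digraph.
- Relative poses are needed only at isolated instants. Neighbors share neither velocities nor controller states.
- Convergence is exponential, with constants that are uniform on bounded sets.

These gains have a cost. Each body must know its own mass and inertia, its controller has more states, and sampling never stops. The deterministic version also needs distinct sampling periods and a bound on the number of bodies.

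Several ingredients are borrowed. Copying a random neighbor is the gossip idea of Sarlette et al. (2008), and the convexity argument follows Moreau (2004). Prime periods were used for neighbor discovery by Dutta and Culler (2008). Virtual references and thrust extraction appear in Abdessameud and Tayebi (2011). Our attitude loop combines logarithmic feedback (Bullo and Murray, 1995) with the hysteresis and tracking structure of Mayhew et al. (2011). Recovering the vertical from body velocities is the principle of velocity-aided observers (Hua et al., 2016).

The difficulty addressed here is that a body sees only the physical pose of its neighbor, including transients and the tilt needed to accelerate. Our design prevents these from accumulating around cycles, for every sampling pattern and with no network-dependent gain condition.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_3=[0,0,1]^\top$, and $x^\times y=x\times y$. The saturation function is $\sigma(x):=x/\sqrt{1+\|x\|^2}$.

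Hybrid solutions are written as functions of ordinary time. Estimates hold both before and after jumps. Simultaneous jumps may be taken in any order, and ties in a minimization may be broken arbitrarily.

### 2.2 The Groups $SO(3)$ and $SE(3)$

A pose and a group velocity $\xi=[\omega^\top,v^\top]^\top$ are represented by
$$
X=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad
\xi^\wedge=\begin{bmatrix}\omega^\times&v\\0&0\end{bmatrix},\qquad
\operatorname{ad}_\xi=\begin{bmatrix}\omega^\times&0\\v^\times&\omega^\times\end{bmatrix}.
$$
Let $d(R,R')\in[0,\pi]$ be the rotation angle of $R^\top R'$. This is a bi-invariant distance. We use three standard facts.

**(G1)** The open ball of radius $\pi/2$ about $C\in SO(3)$ contains the minimizing geodesic between any two of its points, and $d(\cdot,C)$ is convex along it (Hartley et al., 2013).

**(G2)** For $\|\theta\|<2\pi$, the matrix
$$
A(\theta):=I_3+\tfrac12\theta^\times+\frac{1-\frac{\|\theta\|}{2}\cot\frac{\|\theta\|}{2}}{\|\theta\|^2}(\theta^\times)^2
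$$
is smooth and satisfies $A(\theta)\theta=A(\theta)^\top\theta=\theta$. If $\dot\theta=A(\theta)\omega$, then $\frac{d}{dt}\exp(\theta^\times)=\exp(\theta^\times)\omega^\times$.

**(G3)** For unit vectors $b\ne-n$, the unique rotation of least angle taking $n$ to $b$ is
$$
\Lambda(n,b):=I_3+(n\times b)^\times+\frac{((n\times b)^\times)^2}{1+n^\top b}=\Lambda(b,n)^\top .
$$
Hence, if $Re_3\ne-n$, the rotation closest to $R$ among those with third column $n$ is $\Pi(R,n):=\Lambda(Re_3,n)R$.

### 2.3 Graph Theory

Let $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ be a digraph without self-loops on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. An edge $(j,i)\in\mathcal E(t)$, also written $j\in\mathcal N_i(t)$, means that body $i$ can observe body $j$ at time $t$. The graph is a prescribed measurable function of time. It depends neither on the states nor on any random choices.

A digraph is *rooted* if some vertex has a directed path to every other vertex. Otherwise, it has two disjoint nonempty vertex sets that no edge enters from outside.

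## 3. Problem Statement

Consider the heterogeneous MRBS
$$
\dot X_i=X_i\xi_i^\wedge,\qquad
\mathbb I_i\dot\xi_i=\operatorname{ad}_{\xi_i}^\top\mathbb I_i\xi_i+u_i-m_ig\begin{bmatrix}0\\R_i^\top e_3\end{bmatrix},
\tag{1}
$$
where $\mathbb I_i=\operatorname{blkdiag}(J_i,m_iI_3)$ is symmetric positive definite and $u_i=[\tau_i^\top,f_i^\top]^\top$. In particular, $m_i\ddot p_i=R_if_i-m_ige_3$. We treat two cases together.

- **Case U (underactuated).** Here $g>0$ and $f_i=T_ie_3$, with scalar thrust $T_i$.
- **Case F (fully actuated).** Here $g=0$ and $f_i\in\mathbb R^3$. This is the model of Lin et al. (2026a).

In both cases, the input at rest is $u_i^*:=[0^\top,m_ige_3^\top]^\top$.

Body $i$ knows $m_i$, $J_i$ and $g$, and measures $\xi_i$. Its only other information comes from *snapshots*. A snapshot of $j\in\mathcal N_i(t)$ returns $X_i(t)^{-1}X_j(t)$. A *schedule* lists who takes a snapshot of whom and when, with finitely many snapshots in each bounded time interval.

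**Assumption 1.** There are $T_w,T_e>0$ such that, for every $t\ge0$, the edges present for a total time of at least $T_e$ during $[t,t+T_w]$ form a rooted digraph.

This is the uniform joint connectivity condition of Moreau (2004). For a fixed graph, it says that the graph is rooted.

The objective is to globally stabilize the states with $X_j^{-1}X_i=I_4$ and $\xi_i=0$ for all $i,j$, while keeping each $u_i$ in a prescribed neighborhood of $u_i^*$.

## 4. Reference Design on $SE(3)$

The design has one gain $\epsilon\in(0,1]$. In Case U we also require $\epsilon\le g/8$.

### 4.1 Reference Generator

Body $i$ maintains five points of $\mathbb R^3$, governed by
$$
\dot y_i^0=0,\qquad \dot y_i^1=\epsilon\sigma(y_i^0-y_i^1),\qquad \dot y_i^l=y_i^{l-1}-y_i^l\quad(l=2,3,4).
\tag{2}
$$
Let $\mathfrak h=\mathbb Re_3$ in Case U and $\mathfrak h=\mathbb R^3$ in Case F. The body also maintains $P_i\in SO(3)$ and $\Omega_i,\beta_i\in\mathfrak h$, governed by
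$$
\dot P_i=P_i\Omega_i^\times,\qquad
\dot\Omega_i=\epsilon A(\Omega_i)\sigma(\beta_i)-\Omega_i,\qquad
\dot\beta_i=-\epsilon\sigma(\beta_i).
\tag{3}
$$
These variables range over the forward invariant set
$$
\|y_i^{l-1}-y_i^l\|\le\epsilon\quad(l=2,3,4),\qquad \|\Omega_i\|\le\epsilon,\qquad \|\beta_i\|\le\pi .
\tag{4}
$$
Inertial coordinates are used only for the analysis; see Remark 4.

Define $Y_i:=P_i\exp(\Omega_i^\times)$ and $Z_i:=Y_i\exp(\beta_i^\times)$. By (G2), $\dot Y_i=\epsilon Y_i\sigma(\beta_i)^\times$ and $\dot Z_i=0$. Thus $P_i$ moves toward $Y_i$, and $Y_i$ moves toward $Z_i$, along minimizing geodesics. We call $y_i^0$ and $Z_i$ *waypoints*, and the other points *moving points*.

When $i$ takes a snapshot of $j$, only its waypoints change:
$$
(y_i^0)^+=p_j,\qquad
\beta_i^+\in\operatorname*{arg\,min}_{\beta\in\mathfrak h,\ \|\beta\|\le\pi}d\big(Y_i\exp(\beta^\times),R_j\big).
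\tag{5}
$$
Let $D_p$ be the diameter of the set of all $5N$ points $y_i^l$. Let $D_R$ be the diameter of the set of all $3N$ rotations $P_i,Y_i,Z_i$. Put $D:=D_p+D_R$.

### 4.2 Contraction along Relays

Set $L:=(8/\epsilon)\ln(24N)>1$. An interval $[t_1,t_{N+1}]$ is a *relay* if there are an ordering $i_1,\dots,i_N$ of the bodies and times $t_k$ with the following properties:

- $t_{k+1}\ge t_k+L$ for $k=1,\dots,N$;
- for $k=2,\dots,N$, body $i_k$ takes a snapshot of one of $i_1,\dots,i_{k-1}$ at time $t_k$;
- no other snapshot occurs in the interval.

**Lemma 2.** Let $\delta(t)=\delta_0e^{-\lambda t}$ with $\delta_0\ge0$ and $\lambda\in(0,1]$. Suppose that, on some time interval, the references obey (2)–(5) and every snapshot of $j$ by $i$ satisfies
$$
\|(y_i^0)^+-y_j^4\|\le\delta(t),\qquad d(Z_i^+,P_j)\le\delta(t).
\tag{6}
$$
Then, for $s\le t$ in this interval,
$$
D(t)\le2D(s)+4\delta(s)/\lambda .
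\tag{7}
$$
If, in addition, $D\le\bar r$ on $[s,t]$ and $[s,t]$ contains a relay ending at $t$, then
$$
D(t)\le\varrho D(s)+(3/\lambda+4N)\delta(s),
\tag{8}
$$
where $\varrho\in(0,1)$ depends only on $N$, $\epsilon$ and $\bar r$.

**Proof.** *Step 1: a maximum principle.* For positions, let $\varphi(y)=q^\top y$ with $\|q\|=1$. For attitudes, let $\varphi=d(\cdot,P_1(s))$. In either case, let $M$ be the maximum of $\varphi$ over the corresponding points at time $s$. For attitudes, assume for now that $M+\delta(s)/\lambda<\pi/2$. We claim that, from time $s$ on, all points satisfy
$$
\varphi\le M+\delta(s)/\lambda .
\tag{9}
$$

The velocity of a moving point $z$ is $w$ times the geodesic vector to its predecessor $z'$, where $0<w\le1$. By convexity,
$$
\tfrac{d}{dt}\varphi(z)\le w\big(\varphi(z')-\varphi(z)\big).
\tag{10}
$$
For attitudes, this holds while the points lie in the ball of (G1).

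Fix a bounded time horizon and a small $\kappa>0$, and put
$$
B(t):=M+\int_s^t\delta(t')\,dt'+\kappa(1+t-s).
$$
Since $\lambda\le1$, the function $B+\delta$ is nondecreasing and is at most $M+\delta(s)/\lambda+\kappa(1+t-s)$. As long as all moving points satisfy $\varphi\le B$, condition (6) therefore gives $\varphi\le B+\delta$ for all waypoints. For small $\kappa$, the attitudes then remain in the ball of (G1).

Suppose that a moving point reaches $\varphi=B$, and consider the first such time. By (10), the left derivative of $\varphi$ there is at most $\delta<\dot B$. This is a contradiction. Letting $\kappa\to0$ proves (9).

Applying (9) to all directions $q$ gives $D_p(t)\le D_p(s)+2\delta(s)/\lambda$. For attitudes it gives
$$
D_R(t)\le\bar D:=2\big(D_R(s)+\delta(s)/\lambda\big).
\tag{11}
$$
If the assumption on $M$ fails, then $\bar D\ge\pi$ and (11) is trivial. This proves (7).

*Step 2: attitudes along a relay.* Between snapshots of body $i$, (G2) and $\|\sigma(\beta_i)\|\ge\|\beta_i\|/4$ give, almost everywhere,
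$$
\tfrac{d}{dt}\big(2\|\beta_i\|+\|\Omega_i\|\big)\le-\epsilon\|\sigma(\beta_i)\|-\|\Omega_i\|\le-\tfrac\epsilon8\big(2\|\beta_i\|+\|\Omega_i\|\big).
$$
Both $\|\beta_i\|=d(Y_i,Z_i)$ and $\|\Omega_i\|=d(P_i,Y_i)$ are at most $\bar D$. Hence, on $[t_k+L,t]$, the rotations $P_{i_k}$ and $Y_{i_k}$ are within $3\bar De^{-\epsilon L/8}=\bar D/(8N)$ of $Z_{i_k}$.

By (6) and induction on $k$, all $3N$ rotations are within $\bar D/8+N\delta(s)$ of $Z_{i_1}$ at time $t$. Therefore
$$
D_R(t)\le\tfrac12D_R(s)+\big(\tfrac1{2\lambda}+2N\big)\delta(s).
\tag{12}
$$

*Step 3: positions along a relay.* Fix $q$, and define the gaps
$$
z_i^l:=M+\delta(s)/\lambda-q^\top y_i^l .
$$
They are nonnegative by (9). With $\underline w:=\epsilon/\sqrt{1+\bar r^2}$, they satisfy
$$
\dot z_i^1\ge\underline wz_i^0-z_i^1,\qquad \dot z_i^l=z_i^{l-1}-z_i^l\quad(l=2,3,4).
$$
Once $z_i^0$ has been constant for at least one time unit, all five gaps of body $i$ are therefore at least $\mu z_i^0$, where
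$$
\mu:=\frac{\underline w}{6}\int_0^1t^3e^{-t}\,dt\in(0,1).
$$
Let $G_q$ be the value of $z_{i_1}^0$ during the relay. By (6) and induction, $z_{i_k}^0\ge\mu^{k-1}G_q-(k-1)\delta(s)$ from time $t_k$ to time $t$. All gaps at time $t$ are thus at least $\mu^NG_q-N\delta(s)$.

The bounds (9) for $q$ and $-q$ define a slab of width $G_q+G_{-q}\le D_p(s)+2\delta(s)/\lambda$. Subtracting the gaps at its two faces and maximizing over $q$ yields
$$
D_p(t)\le(1-\mu^N)\big(D_p(s)+2\delta(s)/\lambda\big)+2N\delta(s).
$$
Together with (12), this proves (8) with $\varrho=\max\{1/2,1-\mu^N\}$. ∎

### 4.3 Sampling Schedules

The bodies do not need to coordinate or detect relays. Each of the following rules produces them.

**Periodic schedule (fixed graph).** Choose distinct primes $h_i\ge N^2(L+1)$. An upper bound on $N$ suffices for this choice. Body $i$ observes its neighbors in a fixed cyclic order, one every $h_i/|\mathcal N_i|$ time units, starting from an arbitrary phase.

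**Random schedule.** The bodies have independent Poisson clocks of rate one. When its clock rings, body $i$ observes a uniformly chosen member of $\mathcal N_i(t)$.

Under either rule, a body without neighbors takes no snapshot.

**Lemma 3.** For each integer $m\ge1$, the interval $[m,2m]$ contains at least $K_m$ non-overlapping relays, where $K_m$ is as follows.

1. For a fixed rooted graph and the periodic schedule, $K_m\ge m/H-2$ with $H=\prod_ih_i$, whatever the phases.
2. Under Assumption 1 and the random schedule, $K_m$ counts the occurrences among $\lfloor m/H\rfloor$ independent events, each of probability at least $p_*>0$. Here $H$ and $p_*$ depend only on $N,\epsilon,T_w,T_e$.

**Proof.** 1) Order the vertices so that $i_1$ is a root and each later $i_k$ has an earlier neighbor $j_k$. Put $\ell=L+1$. We seek an integer $t\ge1$ such that, for each $k\ge2$, body $i_k$ observes $j_k$ during
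$$
[t+(k-1)\ell,\ t+(k-1)\ell+1).
$$
If $i_1$ has neighbors, we also require it to observe a specified one during $[t-1,t)$.

Each requirement prescribes the residue of $t$ modulo a different prime. By the Chinese remainder theorem, all of them hold on a residue class modulo $H$. Consecutive snapshots of one body are at least $N^2\ell/(N-1)>N\ell+1$ apart. Hence $[t,t+N\ell]$ contains no other snapshot and is a relay. These relays recur with period $H$.

2) Let $H=N^2(T_w+L)+L$. In an interval of length $H$, place $N^2$ windows of length $T_w$, with gaps of length $L$ before, between and after them. Each window has a rooted digraph given by Assumption 1. Some vertex $i_1$ is a root for at least $N-1$ windows.

Go through $N-1$ such windows in chronological order. Having chosen $i_1,\dots,i_{k-1}$, pick an edge of the next window's digraph from this set to a new vertex $i_k$. Such an edge exists because $i_1$ is a root.

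Snapshots along different edges form independent Poisson processes. An edge has intensity at least $1/N$ while it is present, and the total intensity is at most $N$. Consider the event that each chosen edge is used exactly once in its window and no other snapshot occurs in the interval. Its probability is at least
$$
p_*:=(T_e/N)^{N-1}e^{-NH}.
$$
On this event the interval is a relay. Events attached to non-overlapping intervals are independent. ∎

## 5. Hybrid Pose Synchronization Scheme

We now make each body follow its reference in such a way that snapshots do not disturb the tracking errors. The index $i$ is omitted in the description of the controller.

**Force.** Let $\tilde p:=p-y^4$, so that $\dot{\tilde p}=Rv-(y^3-y^4)$. Introduce states $\alpha,\gamma\in\mathbb R^3$ in the invariant set $\|\alpha\|,\|\gamma\|\le2\epsilon$, with
$$
\begin{aligned}
\eta&:=\tilde p+2\dot{\tilde p}+\alpha, &\qquad \nu&:=\dot{\tilde p}+\alpha+\gamma,\\
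\dot\alpha&=\gamma-\alpha, & \dot\gamma&=-\gamma-\epsilon\sigma(\eta)-\epsilon\sigma(\nu).
\end{aligned}
\tag{13}
$$
The commanded acceleration is
$$
a:=\ddot y^4+\alpha=y^2-2y^3+y^4+\alpha,\qquad \|a\|\le4\epsilon .
$$
With $n:=Pe_3$, define the force and the desired attitude by
$$
\begin{aligned}
\text{Case F:}\quad& f=mR^\top a, && R_d=P,\\
\text{Case U:}\quad& T=m\|gn+a\|, && R_d=\Lambda\Big(n,\frac{gn+a}{\|gn+a\|}\Big)P .
\end{aligned}
\tag{14}
$$

**Torque.** Define $\omega_d$ by $\dot R_d=R_d\omega_d^\times$ along flows. Then $\omega_d$ is a smooth function of $(P,a,\dot a,\Omega)$, and $\dot\omega_d$ is a smooth function of these and $(\ddot a,\dot\Omega)$. All these arguments are given explicitly by (2), (3) and (13), so no measurement is differentiated. Put $\bar\omega:=R^\top R_d\omega_d$ and $\tilde\omega:=\omega-\bar\omega$, and set
$$
\tau=JR^\top R_d\dot\omega_d+\bar\omega\times J\bar\omega-\epsilon\theta-\epsilon\sigma(\tilde\omega).
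\tag{15}
$$
The switching variable $\theta\in\mathbb R^3$ satisfies $\exp(\theta^\times)=R_d^\top R$. This identity is preserved by its dynamics
$$
\dot\theta=A(\theta)\tilde\omega\quad\text{if }\|\theta\|\le\tfrac{3\pi}2,\qquad
\theta^+=-\tfrac13\theta\quad\text{if }\|\theta\|=\tfrac{3\pi}2 .
\tag{16}
$$

**Leveling (Case U only).** The vector $n$ is the body's estimate of the vertical. A velocity predictor flows according to
$$
\dot\zeta=(T/m)Re_3-gn .
\tag{17}
$$
Once per time unit, on a private timer with arbitrary phase, the body performs the update
$$
P^+=SP,\qquad \zeta^+=Rv .
\tag{18}
$$
Here $S$ is a rotation of least angle taking $n$ to the direction of $gn+\zeta-Rv$. If that vector vanishes, $S$ is arbitrary. At the same time, $\theta$ is replaced by the closest vector $\theta^+$ satisfying $\|\theta^+\|\le3\pi/2$ and $\exp((\theta^+)^\times)=(R_d^+)^\top R$.

**Remark 4.** The controller equations keep their form under every change of inertial frame, so they can be run in the body frame. A point $y$ is stored as $\hat y=R^\top(y-p)$, a vector $\alpha$ as $R^\top\alpha$, and $P$ as $R^\top P$. For example,
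$$
\dot{\hat y}=-\omega\times\hat y-v+R^\top\dot y .
$$
Flows and levelings then use only $\xi_i$, and (5) uses only $X_i^{-1}X_j$. The bounds on the controller states and the identity $\exp(\theta^\times)=R_d^\top R$ involve only stored variables. They place no restriction on the initial poses or velocities.

Let $x$ collect all $R_i$, $p_i-p_1$, $\xi_i$ and the stored controller variables. Define the tracking error
$$
Q:=\sum_{i=1}^N\Big(\|\theta_i\|+\|\tilde\omega_i\|+\|\eta_i\|+\|\nu_i\|+\|\alpha_i\|+\|\gamma_i\|+\|\zeta_i-\dot p_i\|+\|n_i-e_3\|\Big),
$$
where the last two terms are omitted in Case F. Put
$$
W:=Q+D,\qquad \bar{\mathcal A}:=\{x:W(x)=0\}.
$$
The function $W$ is continuous and has compact sublevel sets. The quantities $\tilde p_i$, $\dot{\tilde p}_i$, $\dot y_i^4$, $a_i$, $\dot a_i$ and $\Omega_i$ are bounded by multiples of $W$. Hence so are $d(R_i,P_i)$ and $\omega_i$, and for some constant $c$,
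$$
\|X_j^{-1}X_i-I_4\|+\|\xi_i\|+g\|R_ie_3-e_3\|\le cW(x).
\tag{19}
$$
On the compact set $\bar{\mathcal A}$, the bodies rest at a common pose and all references coincide with that pose.

**Lemma 5.** Under every schedule, maximal solutions of the closed loop exist for all $t\ge0$, and each $\theta_i$ and $n_i$ has finitely many discontinuities. For every $r>0$, there are $c>0$ and $\lambda\in(0,1]$, independent of the schedule, such that $Q(0)\le r$ implies
$$
Q(t)\le ce^{-\lambda t}Q(0).
$$
In Case U, only the first two levelings of each body can change any variable other than its timer. They occur in $[0,2]$ and rotate $P_i$ by at most $cQ(0)$.

**Proof.** See Appendix A. ∎

We can now state the main result.

**Theorem 6.** Consider system (1), in Case U or Case F, with the controller (2)–(5), (13)–(18). Under every schedule, all maximal solutions exist for all $t\ge0$, each $\theta_i$ jumps finitely many times, and
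$$
\|u_i(t)-u_i^*\|\le c_i\epsilon,
\tag{20}
$$
where $c_i$ depends only on $m_i,J_i,g$. Moreover, for every $r>0$, each statement below holds with some constants $c,\lambda>0$, for all solutions with $W(x(0))\le r$ and all $t\ge0$.

1. For every graph and every schedule, $W(x(t))\le cW(x(0))$. The constant depends on neither.

2. If the graph is fixed and rooted and the periodic schedule is used, then, uniformly in the phases,
$$
W(x(t))\le ce^{-\lambda t}W(x(0)).
$$
In particular, $\bar{\mathcal A}$ is globally asymptotically stable.

3. If Assumption 1 holds and the random schedule is used, then
$$
W(x(t))\le\Gamma e^{-\lambda t}W(x(0)),
$$
where the random variable $\Gamma$ is the same for all these solutions and $\mathbb E\,\Gamma\le c$. The constants depend on the graph only through $N,T_w,T_e$. In particular, with probability one, the schedule drawn makes $\bar{\mathcal A}$ globally asymptotically stable.

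**Proof.** *Input bounds.* The first two assertions are part of Lemma 5. By (2)–(4) and (13), the vectors $a,\dot a,\ddot a,\Omega,\dot\Omega$ have norm at most $16\epsilon$. In Case U, also $\|a\|\le g/2$. The functions $\omega_d$ and $\dot\omega_d$ are smooth on the resulting compact set and vanish when these five vectors vanish. Thus both are $O(\epsilon)$.

Now (20) follows from (15), from $\|f\|\le4m\epsilon$ in Case F, and from $|T-mg|\le4m\epsilon$ in Case U.

In the rest of the proof, $c$ denotes constants that may depend on $r$ but not on the solution.

*Accuracy of snapshots.* Suppose that $i$ observes $j$. Then
$$
\|(y_i^0)^+-y_j^4\|=\|\tilde p_j\|\le cQ .
$$
In Case F, $Z_i^+=R_j$, so $d(Z_i^+,P_j)\le\|\theta_j\|$.

In Case U, the commanded tilt of body $j$ is not bounded by a multiple of $Q$. However, the projection in (5) removes it exactly. Indeed, (G3) and (14) give
$$
P_j=\Pi(R_{d,j},n_j),\qquad Z_i^+=\Pi(R_j,n_i),
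$$
the second identity being valid whenever $R_je_3\ne-n_i$. The pair $(R_{d,j},n_j)$ lies in the compact set $\{(R,n):n^\top Re_3\ge0\}$, and $\Pi$ is Lipschitz on a neighborhood of that set. Therefore
$$
d(Z_i^+,P_j)\le c\big(\|\theta_j\|+\|n_i-n_j\|\big)\le cQ
$$
when $\|\theta_j\|+\|n_i-n_j\|$ is below a fixed threshold. Above the threshold, the same bound follows from $d\le\pi$.

By Lemma 5, condition (6) thus holds with $\delta(t)=ce^{-\lambda_0t}W(x(0))$ for some $\lambda_0\in(0,1]$.

*Statement 1.* At most $2N$ levelings change the references. Each multiplies $P_i,Y_i,Z_i$ on the left by a rotation of angle at most $cQ(0)$ and leaves the points $y_i^l$ unchanged. Apply (7) on each of the at most $2N+1$ intervals determined by these levelings. This gives $D(t)\le cW(x(0))$ for all $t$. Together with Lemma 5, it proves statement 1.

*A common estimate.* Statement 1 supplies the bound $\bar r$ needed in Lemma 2. Let $m\ge3$ be an integer, so that levelings no longer affect the references. Starting at time $m$, apply (8) successively to the $K_m$ relays in $[m,2m]$. At the end of the last one,
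$$
D\le\varrho^{K_m}D(m)+\frac{c\,\delta(m)}{1-\varrho}.
$$
Then (7), statement 1 and Lemma 5 give
$$
W(x(t))\le c\,\Xi_mW(x(0))\quad\text{for }t\ge2m,\qquad \Xi_m:=e^{-\lambda_0m}+\varrho^{K_m}.
\tag{21}
$$
If $K_m=0$, this follows directly from statement 1.

*Statement 2.* By Lemma 3(1), $\Xi_m$ decays exponentially. Use (21) with $m=\lfloor t/2\rfloor$ for $t\ge6$, and statement 1 for $t<6$. Since $r$ is arbitrary, $\bar{\mathcal A}$ is globally asymptotically stable.

*Statement 3.* By Lemma 3(2),
$$
\mathbb E\,\varrho^{K_m}\le\big(1-p_*(1-\varrho)\big)^{\lfloor m/H\rfloor}.
$$
Hence $\mathbb E\,\Xi_m\le ce^{-4\lambda m}$ for some $\lambda>0$, and
$$
\Gamma_0:=1+\sum_{m\ge3}e^{2\lambda m}\,\Xi_m
$$
has finite expectation. Since $\Xi_m\le\Gamma_0e^{-2\lambda m}$, estimate (21) and statement 1 give the claim with $\Gamma=c\Gamma_0$.

With probability one, the variables $\Gamma$ obtained for $r=1,2,\dots$ are all finite. On that event, every solution from every initial state converges exponentially to $\bar{\mathcal A}$. Stability follows from statement 1. ∎

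**Remark 7.** Undirected trees are rooted, so Case F of statement 2 covers every system considered by Lin et al. (2026a). For a standard quadrotor, the four rotor thrusts are an invertible linear function of $(\tau,T)$. If their hover values lie strictly within the rotor limits, then (20), with $\epsilon$ small, keeps them within those limits from every initial state.

## 6. Sharpness of the Hypotheses

The next result shows that neither the number of inputs nor the connectivity condition can be reduced while keeping the estimates of Theorem 6.

**Proposition 8.**

1. Suppose that $u_i-u_i^*$ is confined to a subspace of dimension less than six if $g=0$, or less than four if $g>0$. Then no choice of inputs achieves
$$
\|\xi_i(t)\|+g\|R_i(t)e_3-e_3\|\le ce^{-\lambda t}\|\xi_i(0)\|
\tag{22}
$$
with fixed $c,\lambda>0$, for $R_i(0)=I_3$ and all small $\xi_i(0)$.

2. If Assumption 1 fails, then the estimate of Theorem 6(3) cannot hold with constants independent of the initial time.

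**Proof.** 1) Omit the index $i$. If $g=0$, let $\chi=\mathbb I\xi$ and $\hat u=u$. If $g>0$, let
$$
\chi=(J\omega,\ me_3^\top v)\in\mathbb R^4,\qquad \hat u=(\tau,\ e_3^\top f-mg).
$$
Since $1-e_3^\top Re_3=\frac12\|Re_3-e_3\|^2$, equation (1) gives
$$
\dot\chi=\hat u+O\big(\|\xi\|^2+g\|Re_3-e_3\|^2\big).
$$
The vector $\hat u$ is a linear image of $u-u^*$ and hence lies in a proper subspace. Choose $q\ne0$ orthogonal to that subspace. Take $\xi(0)=s\xi_0$, where $\xi_0$ is fixed so that $q^\top\chi(0)=s$. Integrating $q^\top\dot\chi$ over $[0,\infty)$ and using (22) yields $s\le Cs^2$. This fails for small $s>0$.

2) Fix any $T_w$ and take $T_e=1/(2N^2)$. There is a window of length $T_w$ whose digraph in Assumption 1 is not rooted. Let $\mathcal V_1,\mathcal V_2$ be disjoint nonempty sets that no edge of this digraph enters.

At the start of the window, put the bodies of $\mathcal V_1$ at rest at the pose $I_4$, and all others at rest at a common unit translate of it. Let $Q=0$, with each body's references at its own pose. Then $W=1$.

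The expected number of snapshots during the window along edges entering $\mathcal V_1$ or $\mathcal V_2$ is at most $N^2T_e=1/2$. With probability at least $1/2$, both groups therefore remain at rest, and $W\ge1$ at the end of the window. The estimate would then give $c\ge e^{\lambda T_w}/2$ for every $T_w$, which is impossible. ∎

**Remark 9.** Distinct periods and random clocks both serve to break symmetry. The need for this follows from the classical argument of Angluin (1980). Place identical bodies on an oriented cycle, with $X_{i+1}=SX_i$, where $S$ is the rotation by $2\pi/N$ about the vertical. Give them equal body velocities, controller states and clock phases. Under a common deterministic rule, they all receive the same measurements, so some solution keeps $X_{i+1}=SX_i$ for all time.

## 7. Conclusion

We obtained global pose synchronization for quadrotor-type bodies under gravity, and for fully actuated bodies without gravity, with arbitrarily small control authority and no communication. The result is deterministic on fixed rooted digraphs, given suitable distinct sampling periods. With random sampling, it holds with probability one on prescribed, uniformly jointly rooted switching digraphs.

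The rates produced by the proof are very conservative, because only relays are counted as progress. Better rates, unknown inertial parameters, measurement noise and state-dependent graphs are not addressed here.

## Appendix A. Proof of Lemma 5

We treat one body and omit its index. Constants may depend on $r$. A snapshot changes only $y^0$ and $\beta$. It leaves $a,\dot a,P,\Omega$ unchanged, and hence also $R_d$, $\omega_d$ and every term of $Q$.

*Step 1: the vertical (Case U).* Since $\Omega\in\mathbb Re_3$, the vector $n$ is constant between levelings. The error $\tilde\zeta:=\zeta-\dot p$ satisfies
$$
\dot{\tilde\zeta}=g(e_3-n).
$$
The first leveling occurs by time $1$ and sets $\tilde\zeta=0$. One time unit later, $gn+\tilde\zeta=ge_3$. The second leveling therefore gives $n=e_3$ and $\tilde\zeta=0$. These equalities persist, so later levelings have $S=I_3$ and $\theta^+=\theta$.

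The angle of $S$ is at most $\pi\|\tilde\zeta\|/g$. Indeed, it is at most $\arcsin(\|\tilde\zeta\|/g)$ when $\|\tilde\zeta\|<g$, and at most $\pi$ otherwise. It follows that $\|n-e_3\|$, $\|\tilde\zeta\|$ and both leveling angles are at most $cQ(0)$.

By smoothness on a compact set, each of these two levelings changes $R_d$ and $\tilde\omega$ by at most $cQ(0)$. The new attitude error has a logarithm $\theta'$ with $\|\theta'\|\le\min\{\pi,\|\theta\|+cQ(0)\}$. Since $\|\theta^+-\theta\|\le\|\theta'-\theta\|$, we obtain
$$
\|\theta^+\|\le3\|\theta\|+cQ(0).
$$

*Step 2: attitude.* Along flows,
$$
\dot{\bar\omega}=-\tilde\omega\times\bar\omega+R^\top R_d\dot\omega_d .
$$
Substituting (15) into (1) gives
$$
J\dot{\tilde\omega}=\Sigma\tilde\omega-\epsilon\theta-\epsilon\sigma(\tilde\omega),\qquad
\Sigma:=(J\omega)^\times-\bar\omega^\times J-J\bar\omega^\times=-\Sigma^\top .
$$
Let $U_R:=\frac\epsilon2\|\theta\|^2+\frac12\tilde\omega^\top J\tilde\omega$. By (G2),
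$$
\dot U_R=-\epsilon\tilde\omega^\top\sigma(\tilde\omega).
$$
Each jump in (16) lowers $U_R$ by $\epsilon\pi^2$. Together with Step 1, this shows that $U_R\le cQ(0)^2$ and that $\theta$ jumps finitely many times.

In particular, $\tilde\omega$, $\Sigma$ and $A(\theta)$ are uniformly bounded. Hence, for some $c_1,c_2>0$,
$$
\dot U_R\le-c_1\|\tilde\omega\|^2,\qquad
\tfrac{d}{dt}\big(\theta^\top J\tilde\omega\big)\le-\tfrac\epsilon2\|\theta\|^2+c_2\|\tilde\omega\|^2 .
$$
For small $\kappa>0$, the function $U_R+\kappa\theta^\top J\tilde\omega$ is comparable to $\|\theta\|^2+\|\tilde\omega\|^2$ and decays exponentially along flows. It also decreases at the jumps in (16), because the cross term changes by $O(\kappa)$ while $U_R$ drops by $\epsilon\pi^2$. Thus, for some $\lambda>0$,
$$
\|\theta(t)\|+\|\tilde\omega(t)\|\le ce^{-\lambda t}Q(0).
$$

*Step 3: position.* By (14), $\ddot{\tilde p}=\alpha+\Delta$. Here $\Delta=0$ in Case F, and
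$$
\Delta=(T/m)(R-R_d)e_3+g(n-e_3)
$$
in Case U. Steps 1 and 2 give $\|\Delta(t)\|\le ce^{-\lambda t}Q(0)$. From (13),
$$
\dot\eta=\nu+2\Delta,\qquad \dot\nu=-\epsilon\sigma(\eta)-\epsilon\sigma(\nu)+\Delta ,
$$
and neither variable jumps.

The function $U_p:=\epsilon\big(\sqrt{1+\|\eta\|^2}-1\big)+\frac12\|\nu\|^2$ satisfies
$$
\dot U_p=-\epsilon\nu^\top\sigma(\nu)+\big(2\epsilon\sigma(\eta)+\nu\big)^\top\Delta\le(3+U_p)\|\Delta\| .
$$
Since $\Delta$ is integrable, $(\eta,\nu)$ stays in a compact set determined by $r$. On that set, for small $\kappa>0$, the function $U:=U_p+\kappa\eta^\top\nu$ is comparable to $\|\eta\|^2+\|\nu\|^2$ and satisfies
$$
\dot U\le-c_3U+c_4\|\Delta\|^2
$$
with $c_3,c_4>0$. After decreasing $\lambda$, we obtain $\|\eta\|+\|\nu\|\le ce^{-\lambda t}Q(0)$. The stable linear filters in (13) give the same bound for $\gamma$ and $\alpha$, with $\lambda<1$. Summing over the bodies proves the estimate for $Q$.

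Finally, these bounds and the bounded speeds in (2) and (3) exclude finite escape. Snapshots and levelings are locally finite in time, and (16) produces finitely many jumps. Every maximal solution therefore exists for all $t\ge0$. ∎
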